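\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\trace}{trace}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B\arabic{lemma}}

\title{Rarely-switching linear bandits:\\ $k\log\log T$ policy changes suffice in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A published guideline is often a deterministic rule that compares linear scores, and each revision is costly. We ask how many revisions are needed to learn a good rule in a linear contextual bandit with $k$ arms and $d$ covariates drawn from an arbitrary unknown distribution. Lansdell, Triantafillou and Kording stated an $O(d\sqrt T\log T)$ regret bound for such rules, with no bound on the number of changes. We show that their condition on the algorithm does not prevent linear regret. We then give an algorithm, using the same class of rules, with expected regret $O(\sqrt{kdT\log k})$ and $O(k\log\log T)$ changes. The number of changes is optimal and does not grow with $d$. Earlier batched methods either leave this class of rules or cycle through a set of rules whose size grows with the dimension. For $T\ge(kd)^4$ we also determine, up to a constant factor, how many changes are saved by accepting more regret. For general feature vectors in $\R^p$, the algorithm attains the minimax regret $O(\sqrt{pT\min\{p,\log k\}})$ with $O(\min\{k,p\}\log\log(kT))$ changes.
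\end{abstract}

\section{Introduction}

Eligibility for a drug, a loan or a benefit is commonly settled by a weighted sum of covariates and a cutoff. A rule of this kind can be printed and audited, and it treats identical people identically for as long as it is in force. Its weights are seldom the best possible, so one would like to improve them from observed outcomes. But each new version has to be approved and distributed. The number of versions is therefore a cost, alongside the loss from poor decisions.

\citet{ltk} posed this problem as a linear contextual bandit in which every deployed policy is a deterministic linear rule. Their main theorem asserts $O(d\sqrt T\log T)$ regret for any algorithm that avoids arms excluded by confidence bounds. They observed few changes in simulations. They left open how the number of changes depends on the dimension and the number of arms, and what the best trade-off with regret is.

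Much has been learned about limited adaptivity. Write $p$ for the number of unknown parameters, so that $p=kd$ in the model above. \citet{aps} change an optimistic policy $O(p\log T)$ times, which is nearly necessary for adversarial contexts \citep{ryz}. For independent contexts, $O(\log\log T)$ batches give nearly minimax regret \citep{ryz,zjz}, but the policies assign each individual an arm at random. \citet{yo} sharpen the logarithmic factors with a policy that may change in every round. The closest work to ours is that of \citet{hyfa}, who do deploy deterministic linear rules. They obtain regret $O(p\sqrt{T\log T}\log\log T)$ in $O(\log\log T)$ batches; see \citet{hyfb} for an efficient method with larger regret. Each of their batches runs an optimal design over rules, which in general needs at least $p$ different rules. On the other side, order $k\log\log T$ changes are needed even without contexts \citep{sx}. Embedding many arms turns this into a lower bound linear in the dimension \citep{qw}, but says little about a choice between two treatments with many covariates.

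Here we close this gap. The number of changes is governed by the dimension spanned by the options of a \emph{single} individual, which is at most $k$. Restricting to so few linear rules does not change the order of the minimax regret for general features.

\subsection{Linear contextual bandits}

In round $t$ the agent sees a list $X_t=(x_{t,1},\dots,x_{t,k})$ of $k\ge2$ vectors in $\R^p$, drawn from an unknown distribution $\rho$ independently of the past. It chooses an arm $a_t$ and observes
\[
y_t=x_t\T\theta+\eta_t,\qquad x_t=x_{t,a_t}.
\]
The horizon $T\ge3$ is known. So is a bound $r$, with $1\le r\le\min\{k,p\}$, on the dimension of the span of each list. One may always take $r=\min\{k,p\}$.

\begin{assumption}\label{a:noise}
Given the past, $X_t$ and $a_t$, the law of $\eta_t$ depends only on $(t,X_t,a_t)$. Under this law, $\E e^{c\eta_t}\le e^{c^2/2}$ for all real $c$.
\end{assumption}

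\begin{assumption}\label{a:norm}
The coordinates of $\R^p$ are partitioned into groups. Each feature vector has norm at most $1$ and is supported in one group. The restriction of $\theta$ to each group has norm at most $1$.
\end{assumption}

With one group this is the usual model with a shared parameter. The \emph{per-arm model} of \citet{ltk} has $k$ groups of size $d$. There $\theta=(\theta^1,\dots,\theta^k)$, and $x_{t,a}$ holds a context $s_t\in\R^d$ in group $a$, so arm $a$ has mean $s_t\T\theta^a$. If the noise level is $\sigma$ and the two norm bounds are $D$ and $B$, rescaling multiplies our regret bounds by $\max\{\sigma,BD\}$. We make no diversity or margin assumption on $\rho$.

For $x\in X$ let $\Delta_X(x)=\max_{x'\in X}(x'-x)\T\theta\in[0,2]$. The expected regret is $R_T=\E\sum_{t\le T}\Delta_{X_t}(x_t)$.

\subsection{Rarely-switching policies}

A \emph{linear rule} is a map
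\[
\pi_\vartheta(X)=\argmax_{x\in X}x\T\vartheta,\qquad\vartheta\in\R^p,
\]
with ties going to the lowest index. In the per-arm model it selects $\argmax_a s\T\vartheta^a$. The agent must fix $\tilde\theta_t$ before seeing $X_t$ and then play $\pi_{\tilde\theta_t}(X_t)$. We count every change, whether or not it was prompted by new rewards:
\[
S_T=\#\{t<T:\tilde\theta_{t+1}\ne\tilde\theta_t\}.
\]

\subsection{Confidence bounds are not enough}

\citet{ltk} call an algorithm \emph{feasible} if it never plays an arm whose upper confidence bound lies below the lower bound of another arm. Their Theorem 1 states that every feasible algorithm has regret $O(d\sqrt T\log T)$. This statement is false.

Take $d=1$, $k=2$, $s_t=1$, $\theta=(1/2,1)$ and no noise, and keep the rule $\tilde\theta=(1/2,0)$ forever. The ridge estimate of arm 2 stays at zero and that of arm 1 is nonnegative. So arm 1 is never excluded, whatever the confidence radius. The algorithm is feasible and its regret is $T/2$. This is the familiar failure of greedy play without diverse contexts \citep{bbk}. The proof in \citet{ltk} bounds regret by the confidence widths of all plausible arms, whereas the elliptical potential argument controls only the arms that are played. We therefore keep their class of policies and choose the rules differently.

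\subsection{Optimal regret with few changes}

Let $L=\min\{r,\log(2k)\}\ge1$. Our main result is the following.

\begin{theorem}\label{t:main}
There are universal constants $\Lambda_0$ and $K$ such that, under Assumptions \ref{a:noise} and \ref{a:norm} and for every $\Lambda\ge\Lambda_0$, Algorithm \ref{alg} satisfies
\[
R_T\le\Lambda\sqrt{pLT}
\]
and, on every run,
\[
S_T\le Kr\left[\log\Big(2+\frac{\log T}{\log\Lambda}\Big)+\frac{\log L}{\log\Lambda}\right].
\]
\end{theorem}

The proofs are in the supplementary material. Setting $\Lambda=\Lambda_0$ gives:

\begin{corollary}\label{c:main}
Linear rules attain $R_T=O(\sqrt{pT\min\{r,\log k\}})$ with $S_T=O(r\log\log(kT))$. In the per-arm model with $T\ge k$,
\[
R_T=O\big(\sqrt{kdT\log k}\big),\qquad S_T=O(k\log\log T).
\]
\end{corollary}

Thus a threshold rule for two treatments reaches regret $O(\sqrt{dT})$ with $O(\log\log T)$ revisions, in any dimension.

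\citet{ltk} let the noise law depend on the whole past. We can allow this too.

\begin{corollary}\label{c:mart}
Replace Assumption \ref{a:noise} by the condition that $\eta_t$ is $1$-subgaussian given the past, $X_t$ and $a_t$. If Algorithm \ref{alg} is run on randomly rounded rewards, then $R_T\le(1+2\sqrt{\log T})\Lambda\sqrt{pLT}+1$, with the same bound on $S_T$. For rewards in $[-1,1]$, rounding gives $R_T\le\Lambda\sqrt{pLT}$.
\end{corollary}

\section{Paired, rarely-switching bandits}

\subsection{Exploring in opposite directions}

Let $\hat\theta$ be an estimate and let $\Sigma$ describe its uncertainty. A \emph{trial} draws $\xi\sim\N(0,\Sigma)$, deploys the rule $\hat\theta+\gamma\xi$ for a while, and then deploys $\hat\theta-\gamma\xi$ for equally long. Gaussian perturbations come from linear Thompson sampling \citep{ag,al}, and symmetrized ones appear in ensemble sampling \citep{jls}. Our difficulty is that far fewer than $p$ draws must explore all of $\R^p$.

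To see why this is possible, follow one list $X$ through a sequence of trials, updating $\Sigma$ after each. If a plausible arm in $X$ is still very uncertain, one of the two rules is likely to select a very uncertain arm. Then one of two things happens.

The selected arm may remain uncertain after the trial. This is rare on average over $X$, because the rule was applied to many other lists from the same distribution. Otherwise its variance falls sharply, and so does the determinant of $\Sigma$ \emph{restricted to the span of $X$}. That span has dimension at most $r$, so $O(r)$ such falls bring the variance down to the level we need. Different lists use different trials, and no union bound over lists is required. This is a version of the determinant count of \citet{aps} that is local to one individual.

\subsection{The paired rarely-switching bandit}

The algorithm runs phases $j=J,\dots,1$, numbered backwards, followed by a greedy phase $0$. Phase $j$ has $m_j$ trials and inflation $\gamma_j$. Early phases are short and use large inflation, which makes a failure to explore unlikely. The schedule is doubly exponential, as in \citet{cds}, and is given in Appendix \ref{s:details}.

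Rounds are dealt in turn to \emph{folds}, and the rewards of fold $j$ are read only at the end of phase $j$. Each estimate is therefore computed on a design that did not depend on its own noise, a device that goes back to \citet{auer}. Within a phase only the design matrices are updated, as in \citet{yo}.

\begin{algorithm}[t]
\caption{The paired, rarely-switching bandit}\label{alg}
\begin{algorithmic}
\Require $J$ and $(\gamma_j,m_j,n_j)_{j\le J}$ from \eqref{e:schedule}.
\State $\hat\theta\gets0$; \ $V^l\gets I$ for $l=1,\dots,J$
\For{phase $j=J,\dots,1$}
  \For{trial $i=1,\dots,m_j$}
    \State Draw $\xi_i\sim\N(0,\Sigma_i)$, where $\Sigma_i=\sum_{l\le j}(V^l)^{-1}$
    \For{$\tilde\theta=\hat\theta+\gamma_j\xi_i$ and then $\tilde\theta=\hat\theta-\gamma_j\xi_i$}
      \For{each of $n_j$ cycles}
        \For{$l=1,\dots,j$}
          \State Play $x_t=\pi_{\tilde\theta}(X_t)$; put round $t$ in fold $l$; \ $V^l\gets V^l+x_tx_t\T$
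        \EndFor
      \EndFor
    \EndFor
  \EndFor
  \State $\hat\theta\gets(V^j)^{-1}\sum_{t\in\text{fold }j}y_tx_t$
\EndFor
\State Phase $0$: play $\pi_{\hat\theta}$. In any phase, stop after round $T$.
\end{algorithmic}
\end{algorithm}

\section{Results on optimality}

\subsection{The number of changes}

The next bound extends the $k\log\log T$ barrier of \citet{sx} to the regret scale $\sqrt{kdT}$. It holds for arbitrary deterministic policies, linear or not, selected at random and changed at adaptive times.

\begin{theorem}\label{t:lower}
Consider the per-arm model with $T\ge(kd)^4$, and let $\Gamma\ge1$. Suppose an algorithm fixes a map from contexts to arms before each round and has $R_T\le\Gamma\sqrt{kdT}$ on every instance. Then on some instance the expected number of changes of this map is at least
\[
\frac k4\left\lfloor\log_2\frac{\log T}{4\log(128\Gamma)}\right\rfloor .
\]
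\end{theorem}

Together the two theorems identify the trade-off.

\begin{corollary}\label{c:front}
In the per-arm model let $T\ge(kd)^4$ and $\Lambda_0\sqrt{\log(2k)}\le\Gamma\le T^{1/32}$. Among algorithms that use linear rules and have worst-case regret at most $\Gamma\sqrt{kdT}$, the smallest worst-case value of $\E S_T$ is
\[
\Theta\Big(k\log\frac{\log T}{\log\Gamma}\Big),
\]
with universal constants.
\end{corollary}

\subsection{Regret}

For long horizons, even unrestricted algorithms have worst-case regret $\Omega(\sqrt{pT\min\{p,\log k\}})$ with a shared parameter \citep{dhk,hzz}. Corollary \ref{c:main} matches this. The per-arm model contains $d$ independent $k$-armed bandits, which gives the standard lower bound $\Omega(\sqrt{kdT})$ \citep{ls}. There our regret is optimal for fixed $k$, and within $O(\sqrt{\log k})$ in general. Table \ref{tab} compares the guarantees.

\begin{table}[h]
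\centering\small
\begin{tabular}{llll}
\toprule
 & Policies & Regret & Policy changes\\
\midrule
\citet{aps} & optimistic & $p\sqrt T\log T$ & $p\log T$\\
\citet{ryz} & randomized & $\sqrt{pT\log(pkT)\log p}\,\log\log T$ & $\log\log T$\\
\citet{yo} & elimination & $\sqrt{pT\log(kT)\log p\log\log T}$ & up to $T$\\
\citet{hyfa} & linear rules & $p\sqrt{T\log T}\log\log T$ & $p\log\log T$ or more\\
Corollary \ref{c:main} & linear rules & $\sqrt{pT\log k}$ & $k\log\log T$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for $k\le p\le T$. In the per-arm model $p=kd$. Theorem \ref{t:lower} does not apply to randomized policies.}\label{tab}
\end{table}

\section{Discussion}

We have shown that a deterministic linear rule can be learned at essentially the minimax rate with $O(k\log\log T)$ revisions, however many covariates it uses. This replaces the regret bound stated by \citet{ltk}. For worst-case regret, it also answers their questions about how the number of updates scales and how it trades off against regret.

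The result has limits. Our value of $\Lambda_0$ is astronomically large, so the theorem identifies rates and does not supply a practical tuning; we report no experiments. The regret bound is in expectation, whereas \citet{aps} and \citet{hyfa} give bounds with high probability. The algorithm also explores deliberately, so an individual revision may make the policy worse.

It remains to find the price of a high-probability guarantee, to decide whether $\sqrt{\log k}$ can be removed in the per-arm model, and to determine the exact regret exponent for a fixed number of revisions.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{aps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abeille and Lazaric(2017)]{al} M. Abeille and A. Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.
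\bibitem[Agrawal and Goyal(2013)]{ag} S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.
\bibitem[Anderson(1955)]{and} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. AMS}, 6:170--176, 1955.
\bibitem[arXiv:2612.40460(2027)]{ers} Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem[Auer(2002)]{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3:397--422, 2002.
\bibitem[Bastani et al.(2017)]{bbk} H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. arXiv:1704.09011.
\bibitem[Cesa-Bianchi et al.(2013)]{cds} N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}, 2013.
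\bibitem[Dani et al.(2008)]{dhk} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem[Hanna et al.(2023a)]{hyfa} O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. \emph{COLT}, 2023.
\bibitem[Hanna et al.(2023b)]{hyfb} O. Hanna, L. Yang and C. Fragouli. Efficient batched algorithm for contextual linear bandits with large action space via soft elimination. \emph{NeurIPS}, 2023.
\bibitem[He et al.(2022)]{hzz} J. He, J. Zhang and R. Zhang. A reduction from linear contextual bandits lower bounds to estimations lower bounds. \emph{ICML}, 2022.
\bibitem[Janz et al.(2023)]{jls} D. Janz, A. Litvak and C. Szepesv\'ari. Ensemble sampling for linear bandits: small ensembles suffice. arXiv:2311.08376.
\bibitem[Lansdell et al.(2019)]{ltk} B. Lansdell, S. Triantafillou and K. Kording. Rarely-switching linear bandits: optimization of causal effects for the real world. arXiv:1905.13121.
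\bibitem[Lata{\l}a and Oleszkiewicz(1999)]{lo} R. Lata{\l}a and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. \emph{Ann. Probab.}, 27:1922--1938, 1999.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Qiao and Wang(2022)]{qw} D. Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701.
\bibitem[Ruan et al.(2021)]{ryz} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem[Simchi-Levi and Xu(2019)]{sx} D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825.
\bibitem[Yu and Oh(2026)]{yo} S. Yu and M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. \emph{ICML}, 2026. arXiv:2606.00984.
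\bibitem[Zhang et al.(2025)]{zjz} Z. Zhang, X. Ji and Y. Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix
\section*{Supplementary material}

\section{Algorithm details}\label{s:details}

Let $\gamma_0=(\Lambda/2)^{1/12}$. We take $\Lambda_0$ large enough that $\gamma_0\ge448^{48}$. For $j\ge1$ set
\begin{equation}\label{e:schedule}
\gamma_j=\gamma_{j-1}^{24/23},\qquad
m_j=96r\Big\lceil1+\frac{\log L}{\log\gamma_j}\Big\rceil,\qquad
n_j=\Big\lceil\frac{T\gamma_j^{-13}}{2jm_j}\Big\rceil,
\end{equation}
and let $J$ be the least $j\ge1$ with $\gamma_j\ge T/p$. Then $j\le\sqrt{\gamma_j}$ and $\sum_{j\ge1}1/\gamma_j\le1$. Phase $j$ has $N_j=2jm_jn_j$ rounds, and
\begin{equation}\label{e:length}
T\gamma_j^{-13}\le N_j\le T\gamma_j^{-13}+2jm_j.
\end{equation}
The switching times and the assignment of rounds to folds are deterministic. A round costs $O(kp+p^2)$ operations, and a trial needs one Gaussian draw.

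In the analysis we let phases $J,\dots,1$ run to completion even if they pass round $T$. This can only increase the regret.

\section{Proofs of Theorems}

We write $\|x\|_\Sigma^2=x\T\Sigma x$, and $g$ denotes a standard normal variable. For convex $f$, the mean of $f$ under $\N(0,\Sigma)$ is nondecreasing in $\Sigma$: add an independent Gaussian and apply Jensen's inequality. We use two published results without proof.

\begin{lemma}[\citealp{and,lo}]\label{l:cited}
Let $A\subseteq\R^p$ be closed, convex and symmetric about the origin.
(i) If $0\prec\Sigma\preceq\Sigma'$, then $\N(0,\Sigma)(A)\ge\N(0,\Sigma')(A)$.
(ii) If $\N(0,\Sigma)(A)=\PP(|g|\le b)$, then $\N(0,\Sigma)(\kappa A)\ge\PP(|g|\le\kappa b)$ for all $\kappa\ge1$.
\end{lemma}

\subsection{Three tools}

The first tool collects standard comparisons.

\begin{lemma}\label{l:cx}
(i) If $\E\eta=0$ and $\PP(\pm\eta>u)\le e^{-u^2/2}$ for all $u\ge0$, then $\E f(\eta)\le\E f(5g)$ for every convex $f$.

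(ii) Let $\zeta\sim\N(0,C)$ have dimension at most $r$. For fixed vectors $v_1,\dots,v_k$ put $Z=\max_a|v_a\T\zeta|/\|v_a\|_C$, with $0/0=0$. Then $\E Z^2\le4L$, and $\E f(Z)\le\E f(20\sqrt L\,g)$ for every even convex $f$.
\end{lemma}

\begin{proof}
(i) For $u\ge0$ we have $\E(\pm\eta-u)_+\le\sqrt{2\pi}\,\PP(g>u)$. Also
\[
\E(5g-u)_+\ge4\E[g\mathbf 1\{g>u\}]\ge4\sqrt{2/\pi}\,\PP(g>u),
\]
which is larger. Since both means are zero, $\E(\eta-u)_+\le\E(5g-u)_+$ for all real $u$. This is the usual criterion for the convex order.

(ii) $Z$ is a maximum of at most $k$ absolute standard normals. By Cauchy--Schwarz, $Z^2$ is also bounded by a $\chi^2$ variable with at most $r$ degrees of freedom. Hence $\E e^{Z^2/4}\le\min\{\sqrt2k,2^{r/2}\}\le e^L$. Jensen's inequality gives $\E Z^2\le4L$ and $\E e^{Z^2/(4L)}\le e$. For an independent random sign $\varepsilon$ and $u\ge0$,
\[
\PP\big(\varepsilon Z/(4\sqrt L)>u\big)\le\tfrac12\min\{1,e^{1-4u^2}\}\le\tfrac12e^{(1-4u^2)/8}\le e^{-u^2/2}.
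\]
Now apply (i).
\end{proof}

The second tool lets a bounded number of draws control a Gaussian mean, even though the covariance depends on those draws.

\begin{lemma}\label{l:median}
Let $f:\R^p\to[0,\infty)$ be even and convex with $f(0)=0$. Let $m\ge96$ be even. Let $\Sigma_1\succeq\dots\succeq\Sigma_{m+1}\succ0$ be adapted to a filtration $(\mathcal F_i)$, with $\Sigma_1$ deterministic. Suppose that, for $i\le m+1$, $\xi_i$ is $\mathcal F_{i+1}$-measurable and has law $\N(0,\Sigma_i)$ given $\mathcal F_i$. Let $\mu$ be the $(m/2)$-th smallest of $f(\xi_1),\dots,f(\xi_m)$. Then for $\kappa\ge2$,
\[
\E f(\xi_{m+1}/\kappa)\le\E\mu+(56/\kappa)^{48}\,\E f(\xi_1).
\]
\end{lemma}

\begin{proof}
Fix $v\ge0$ and let $A=\{f\le v\}$. Define $b_i\in[0,\infty]$ by $\PP(|g|\le b_i)=\N(0,\Sigma_i)(A)$. By Lemma \ref{l:cited}(i), $b_1\le\dots\le b_{m+1}$. For $b,h\ge0$ we have $\PP(|g|>b+h)\le e^{-h^2/2}\PP(|g|>b)$. So Lemma \ref{l:cited}(ii) gives
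\begin{equation}\label{e:dilate}
\PP(\xi_{m+1}\notin\kappa A\mid\mathcal F_{m+1})\le e^{-(\kappa-1)^2b_{m+1}^2/2}\,\PP(\xi_1\notin A).
\end{equation}

If $b_{m+1}\le b$ and $\mu\le v$, then some $m/2$ indices $i\le m$ satisfy both $b_i\le b$ and $\xi_i\in A$. For each $i$ this event has conditional probability at most $\PP(|g|\le b)\le b$ given $\mathcal F_i$. A union bound over index sets gives
\[
\PP(b_{m+1}\le b,\ \mu\le v)\le\min\{1,2^mb^{m/2}\}\le(4b)^{48}.
\]
Let $\varrho\ge0$ be independent of everything else, with $\PP(\varrho\ge u)=e^{-u^2/2}$. Then $\E\varrho^{48}=2^{24}\,24!\le7^{48}$, and
\[
\E\big[e^{-(\kappa-1)^2b_{m+1}^2/2}\mathbf 1\{\mu\le v\}\big]
=\PP\Big(b_{m+1}\le\frac{\varrho}{\kappa-1},\ \mu\le v\Big)
\le\Big(\frac{28}{\kappa-1}\Big)^{48}\le\Big(\frac{56}\kappa\Big)^{48}.
\]
With \eqref{e:dilate}, this yields
\[
\PP(f(\xi_{m+1}/\kappa)>v)\le\PP(\mu>v)+(56/\kappa)^{48}\PP(f(\xi_1)>v).
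\]
Integrate over $v$.
\end{proof}

The third tool is a truncated form of the elliptical potential lemma. Its bound does not depend on the number of steps.

\begin{lemma}\label{l:pot}
Let $0\prec M_1\preceq I$, $\|x_c\|\le1$ and $M_{c+1}^{-1}=M_c^{-1}+x_cx_c\T$. For every $\nu>0$,
\[
\sum_c\|M_cx_c\|^2_{(M_c+\nu M_1)^{-1}}\le2p\log(1+1/\nu).
\]
\end{lemma}

\begin{proof}
Call the summand $q_c$. By the Sherman--Morrison formula and the matrix determinant lemma,
\[
\frac{\det(M_{c+1}+\nu M_1)}{\det(M_c+\nu M_1)}=1-\frac{q_c}{1+\|x_c\|^2_{M_c}}\le e^{-q_c/2}.
\]
The determinants start at $\det((1+\nu)M_1)$ and stay above $\det(\nu M_1)$.
\end{proof}

\subsection{Uncertainty net of the gaps}

For a list $X$, with $\Delta=\Delta_X$, define
\[
H(z)=\max_{x\in X}\{|x\T z|-\Delta(x)\},\qquad
U_\Sigma(v)=\max_{x\in X}\{|v|\,\|x\|_\Sigma-\Delta(x)\},
\]
and $G(\gamma,\Sigma)=\E_{\xi\sim\N(0,\Sigma)}H(\gamma\xi)$. Both $H$ and $U_\Sigma$ are even, convex, nonnegative and zero at the origin. Hence $G$ is nondecreasing in $\Sigma$, and
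\begin{equation}\label{e:scale}
G(\gamma',\Sigma)\le(\gamma'/\gamma)\,G(\gamma,\Sigma)\qquad\text{for }0<\gamma'\le\gamma.
\end{equation}

\begin{lemma}\label{l:H}
For every list $X$, all $e,z\in\R^p$, $\gamma>0$ and $\Sigma\succ0$:
\begin{enumerate}
\item[(i)] $\Delta(\pi_{\theta+z}(X))\le2H(2z)$;
\item[(ii)] one of the two vectors $w=\pi_{\theta+e\pm z}(X)$ satisfies $2H(z/2)\le H(2e)+|w\T z|-\frac12\Delta(w)$;
\item[(iii)] $\E_g U_\Sigma(\gamma g)\le G(\gamma,\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition, $|x\T u|\le\frac12(H(2u)+\Delta(x))$ for all $x\in X$ and all $u$.

(i) Let $x=\pi_{\theta+z}(X)$ and let $x_*$ be optimal. Then $\Delta(x)\le|x\T z|+|x_*\T z|\le H(2z)+\frac12\Delta(x)$.

(ii) Let $x$ attain $H(z/2)$, and choose the sign for which $\pm x\T z=|x\T z|$. Since $(w-x)\T(\theta+e\pm z)\ge0$,
\[
|x\T z|-\Delta(x)\le|w\T z|-\Delta(w)+|w\T e|+|x\T e|
\le|w\T z|-\tfrac12\Delta(w)+H(2e)+\tfrac12\Delta(x).
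\]
The claim follows because $2H(z/2)=|x\T z|-2\Delta(x)$.

(iii) Fix $v$. The events $\{\gamma|g|\,\|x\|_\Sigma-\Delta(x)>v\}$, for $x\in X$, are nested. So for $\xi\sim\N(0,\Sigma)$,
\[
\PP(U_\Sigma(\gamma g)>v)=\max_{x\in X}\PP(\gamma|x\T\xi|-\Delta(x)>v)\le\PP(H(\gamma\xi)>v).
\]
Integrate over $v\ge0$.
\end{proof}

From now on $X\sim\rho$ is a test list independent of the run, and expectations include $X$. Let $\Sigma^{[j]}$ be $\sum_{l\le j}(V^l)^{-1}$ at the end of phase $j$. We regard the initial estimate $0$ as the ridge estimate of an empty fold $J+1$, with $V^{J+1}=I$ and $\Sigma^{[J+1]}=(J+1)I$. For $0\le j\le J$, let $e_j$ be the value of $\hat\theta-\theta$ during phase $j$, and put
\[
P_j=\E\,G(4\gamma_j,\Sigma^{[j+1]}).
\]
Every covariance $\Sigma_i$ used in phase $j$ satisfies $\Sigma_i\preceq\Sigma^{[j+1]}$.

The next lemma compares a ridge error with a Gaussian in the convex order. A comparison of this kind is also used in \citet{ers}.

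\begin{lemma}\label{l:est}
For $\alpha>0$ and $0\le j\le J$, we have $\E H(\alpha e_j)\le\E G(10\alpha,\Sigma^{[j+1]})$. Each round of phase $j$ has expected regret at most $2P_j$, and at most $P_0$ if $j=0$.
\end{lemma}

\begin{proof}
By Assumption \ref{a:noise}, we may generate $\eta_t$ as a function of $(t,X_t,a_t)$ and an independent uniform variable $\omega_t$. Condition on $X$, on all the lists, on the random seed of the algorithm, and on $\omega_t$ for every $t$ outside fold $j+1$. The rewards of that fold are not read until it is complete. So its vectors $x_t$ are now fixed, and its noises are independent, centred and $1$-subgaussian.

Let $M=(V^{j+1})^{-1}$ for the completed fold. Then $e_j=M\sum_tx_t\eta_t-M\theta$, and by convexity
\[
H(\alpha e_j)\le\tfrac12H\Big(2\alpha M\sum_tx_t\eta_t\Big)+\tfrac12H(2\alpha M\theta).
\]
In the first term, use Lemma \ref{l:cx}(i) to replace the noises one at a time by independent copies of $5g$. Since $M(\sum_tx_tx_t\T)M\preceq M$, the conditional mean of this term is at most $\frac12G(10\alpha,M)$.

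For the second term, $M\preceq I$ is block diagonal with respect to the groups of Assumption \ref{a:norm}. So $|x\T M\theta|\le\|Mx\|\le\|x\|_M$ for $x\in X$. Jensen's inequality, $\E|g|\ge\frac12$ and Lemma \ref{l:H}(iii) give
\[
H(2\alpha M\theta)\le U_M(2\alpha)\le\E_gU_M(4\alpha g)\le G(4\alpha,M).
\]
As $M\preceq\Sigma^{[j+1]}$, the first claim follows.

The list in any round is independent of the rule then in force, so it may be replaced by $X$. By Lemma \ref{l:H}(i) and convexity, the rule $\theta+e_j\pm\gamma_j\xi_i$ has regret at most $H(4e_j)+H(4\gamma_j\xi_i)$ on $X$. Each term has mean at most $P_j$, since $4\gamma_j\ge40$. In phase $0$ the second term is absent.
\end{proof}

\subsection{The progress made in one phase}

\begin{lemma}\label{l:phase}
For $1\le j\le J$,
\[
P_{j-1}\le\frac{27}{\gamma_j}P_j+j\gamma_j^4\sqrt{\frac{pL}{N_j}}.
\]
\end{lemma}

\begin{proof}
Drop the subscript $j$ from $\gamma,m,n,N,e$. Let $\Sigma_i$ be the covariance at the start of trial $i$, and let $\Sigma_{m+1}=\Sigma^{[j]}$. Put $\delta=1/(\gamma^6L)$. Since $\log(1+1/\delta)\le7\log(\gamma L)$, the schedule \eqref{e:schedule} gives
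\begin{equation}\label{e:m}
\frac rm\log(1+1/\delta)\le\tfrac14\log\gamma,\qquad\frac{8r}m\le1.
\end{equation}

\emph{Step 1: reduction to a median.}
Let $\mu$ be the $(m/2)$-th smallest of the numbers $H(\gamma\xi_i/2)$, $i\le m$. Condition on $X$ and on the history before the phase. Apply Lemma \ref{l:median} with $f(z)=H(\gamma z/2)$ and $\kappa=\gamma/(8\gamma_{j-1})=\gamma^{1/24}/8$. Here $(56/\kappa)^{48}=448^{48}\gamma^{-2}\le1/\gamma$, so
\begin{equation}\label{e:step1}
P_{j-1}\le\E\mu+P_j/\gamma.
\end{equation}
By Lemma \ref{l:H}(ii), one of the two rules of trial $i$ selects a vector $w_i\in X$ with
\begin{equation}\label{e:pair}
2H(\gamma\xi_i/2)\le H(2e)+\gamma|w_i\T\xi_i|-\tfrac12\Delta(w_i).
\end{equation}

\emph{Step 2: a potential in $\R^p$.}
Number the cycles of the phase $c=1,\dots,2mn$, and let $\pi^c$ be the rule used in cycle $c$. Let $M_l(c)$ be $(V^l)^{-1}$ at the start of that cycle, and let $\Sigma(c)=\sum_{l\le j}M_l(c)$. For $\nu>0$ define
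\[
Q^\nu_c(x)=\sum_{l\le j}\|M_l(c)x\|^2_{(M_l(c)+\nu M_l(1))^{-1}},\qquad
\bar Q^\nu_i=\frac1n\sum_{c\text{ in trial }i}Q^\nu_c(\pi^c(X)).
\]
Given the history before cycle $c$, the vector added to fold $l$ in that cycle has the same law as $\pi^c(X)$. Applying Lemma \ref{l:pot} to each fold therefore gives
\begin{equation}\label{e:global}
\frac1m\sum_{i\le m}\E\bar Q^\nu_i\le\frac{2jp\log(1+1/\nu)}{mn}=\frac{4j^2p}N\log(1+1/\nu).
\end{equation}
By Cauchy--Schwarz, for all $u$ and $x$,
\begin{equation}\label{e:cs}
|u\T\Sigma(c)x|\le\|u\|_{\Sigma(c)+\nu\Sigma_1}\sqrt{Q^\nu_c(x)}.
\end{equation}
Taking $u=x$ and using $2ab\le a^2+b^2$, we get
\begin{equation}\label{e:cs2}
\|x\|^2_{\Sigma(c)}\le Q^\nu_c(x)+\nu\|x\|^2_{\Sigma_1}.
\end{equation}

\emph{Step 3: a potential in the span of $X$.}
Let the columns of $W$ be a basis of the span of $X$ with $W\T\Sigma_1W=I$. There are at most $r$ columns. (If the span is $\{0\}$, then $H=0$ and there is nothing to bound.) Write each $x\in X$ as $W\bar x$, so that $\|\bar x\|=\|x\|_{\Sigma_1}$. Put $C_i=W\T\Sigma_iW$ and $C(c)=W\T\Sigma(c)W$. For every cycle $c$ of trial $i$,
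\[
0\preceq C_{i+1}\preceq C(c)\preceq C_i\preceq C_1=I.
\]
Call trial $i$ \emph{good} if
\[
\det(C_i+\delta I)\le\gamma^2\det(C_{i+1}+\delta I)
\quad\text{and}\quad
\trace(C_i-C_{i+1})\le8r/m.
\]
Over the phase, the log-determinant falls by at most $r\log(1+1/\delta)$ and the trace by at most $r$. By \eqref{e:m}, each condition fails in at most $m/8$ trials. So at least $3m/4$ trials are good, for every $X$ and every run.

Fix a good trial $i$. The eigenvalues of $C_i+\delta I$ relative to $C_{i+1}+\delta I$ are all at least $1$, and their product is at most $\gamma^2$. Hence $C_i\preceq\gamma^2(C_{i+1}+\delta I)$.

The rule that selects $w_i$ is used in $n$ cycles. So for each $\nu$, some cycle $c$ of the trial has $Q^\nu_c(w_i)\le\bar Q^\nu_i$. With $\nu=\delta$, inequality \eqref{e:cs2} and $C_{i+1}\preceq C(c)$ give
\[
\|\bar w_i\|^2_{C_i}\le\gamma^2\big(\bar Q^\delta_i+2\delta\|\bar w_i\|^2\big).
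\]
Now take the cycle $c$ for $\nu=1$. Applying \eqref{e:cs} with $u=Wv$, for all unit vectors $v$, gives $\|C(c)\bar w_i\|^2\le2\bar Q^1_i$. The matrix $C_i-C(c)$ lies between $0$ and $C_i$ and has operator norm at most $8r/m$. Thus $\|(C_i-C(c))\bar w_i\|^2\le(8r/m)\|\bar w_i\|^2_{C_i}$. These three bounds and $8r/m\le1$ show that, in a good trial,
\begin{equation}\label{e:good}
\|C_i\bar w_i\|\le\tau_i+\gamma\sqrt{2\delta}\,\|w_i\|_{\Sigma_1},
\qquad\text{where }\tau_i=\sqrt{2\bar Q^1_i}+\gamma\sqrt{\tfrac{8r}m\bar Q^\delta_i}.
\end{equation}

\emph{Step 4: splitting the perturbation.}
For every $i$, let $\Pi_i$ project onto the eigenspaces of $C_i$ with eigenvalue above $\gamma^{-2}$. Put $\zeta_i^+=\Pi_iW\T\xi_i$ and $\zeta_i^-=(I-\Pi_i)W\T\xi_i$. Given $X$ and the history before trial $i$, these are centred Gaussians with covariances
\[
\Pi_iC_i\preceq\gamma^2C_i^2\qquad\text{and}\qquad(I-\Pi_i)C_i\preceq\gamma^{-2}I=\gamma^{-2}W\T\Sigma_1W.
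\]
Define the nonnegative variables
\[
Y_i=\max_{x\in X}\big\{\gamma|\bar x\T\zeta_i^-|-\tfrac14\Delta(x)\big\},\qquad
Z_i=\max_{x\in X}\frac{|\bar x\T\zeta_i^+|}{\|\bar x\|_{\Pi_iC_i}}.
\]
Then, almost surely,
\[
\gamma|w_i\T\xi_i|-\tfrac14\Delta(w_i)\le Y_i+\gamma^2Z_i\|C_i\bar w_i\|.
\]
Insert this and \eqref{e:good} into \eqref{e:pair}, and note that $\gamma^3\sqrt{2\delta}=\sqrt{2/L}\le\frac14\cdot6/\sqrt L$. In every good trial we obtain
\[
2H(\gamma\xi_i/2)\le F_i,\qquad\text{where }
F_i=H(2e)+Y_i+\tfrac14U_{\Sigma_1}(6Z_i/\sqrt L)+\gamma^2Z_i\tau_i.
\]
The variables $F_i$ are defined and nonnegative for all $i$, good or not. At least $m/2$ trials have $H(\gamma\xi_i/2)\ge\mu$, and at least $m/4$ of these are good. Therefore
\begin{equation}\label{e:mu}
\mu\le\frac2m\sum_{i\le m}F_i.
\end{equation}

\emph{Step 5: expectations.}
Lemma \ref{l:est} gives $\E H(2e)\le\E G(20,\Sigma^{[j+1]})$. The covariance bound for $\zeta_i^-$ gives $\E Y_i\le\frac14\E G(4,\Sigma_1)$. Lemmas \ref{l:cx}(ii) and \ref{l:H}(iii) give $\E U_{\Sigma_1}(6Z_i/\sqrt L)\le\E G(120,\Sigma_1)$. By \eqref{e:scale}, the first three terms of $F_i$ have total mean at most
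\[
(20+1+30)\frac{P_j}{4\gamma}\le\frac{13P_j}\gamma.
\]
By \eqref{e:global} and \eqref{e:m},
\[
\frac1m\sum_i\E\tau_i^2\le\frac{4j^2p}N\big(4\log2+4\gamma^2\log\gamma\big)\le\frac{j^2\gamma^4p}{16N}.
\]
Since $\E Z_i^2\le4L$, Cauchy--Schwarz gives $\frac1m\sum_i\gamma^2\E[Z_i\tau_i]\le\frac12j\gamma^4\sqrt{pL/N}$. So \eqref{e:mu} yields
\[
\E\mu\le26P_j/\gamma+j\gamma^4\sqrt{pL/N},
\]
and \eqref{e:step1} completes the proof.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem \ref{t:main}]
Since $\log\gamma_j=(24/23)^j\log\gamma_0$, we have $J\le1+24\log(1+\log T/\log\gamma_0)$ and
\[
S_T\le2\sum_{j=1}^Jm_j\le192r\Big(2J+\frac{23\log L}{\log\gamma_0}\Big).
\]
As $\log\gamma_0\ge\frac1{24}\log\Lambda$, the bound on $S_T$ follows.

If $T<p$, then $R_T\le2T\le2\sqrt{pLT}$. So assume $T\ge p$, and put $\epsilon=\sqrt{pL/T}$. We show by downward induction that
\[
P_j\le\gamma_j^{12}\epsilon\qquad(0\le j\le J).
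\]
For $j=J$, use $H(z)\le\max_x|x\T z|$, Lemma \ref{l:cx}(ii) on the span of $X$, and $\gamma_J\ge T/p$. These give
\[
P_J\le8\gamma_J\sqrt{(J+1)L}\le\gamma_J^2\sqrt L\le\gamma_J^{5/2}\epsilon.
\]
If the claim holds for some $j\ge1$, then Lemma \ref{l:phase}, \eqref{e:length} and $j\le\sqrt{\gamma_j}$ give
\[
P_{j-1}\le27\gamma_j^{11}\epsilon+j\gamma_j^{21/2}\epsilon\le28\gamma_j^{11}\epsilon\le\gamma_j^{23/2}\epsilon=\gamma_{j-1}^{12}\epsilon.
\]

No round has regret above $2$. So Lemma \ref{l:est} and \eqref{e:length} give
\[
R_T\le TP_0+\sum_{j=1}^J\big(2P_jT\gamma_j^{-13}+4jm_j\big)
\le\Big(\frac\Lambda2+2\Big)\sqrt{pLT}+4\sum_{j=1}^Jjm_j.
\]
By \eqref{e:schedule}, the last sum is $O(rJ^2+r\log L)$. Here $r\le p\le T$ and $J\le1+24\log(1+\log(T/p))$, so $J^2=O(\sqrt{T/p})$. The sum is therefore $O(\sqrt{pLT})$, with a constant that does not depend on $\Lambda$. For $\Lambda_0$ large enough, $R_T\le\Lambda\sqrt{pLT}$.
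\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mart}]
Let $h=1+2\sqrt{\log T}$. In place of $y_t$, give the algorithm a random sign whose mean is $y_t/h$ clipped to $[-1,1]$. Since $|x_t\T\theta|\le1$, the conditional mean of this sign given the past, $X_t$ and $a_t$ differs from $x_t\T\theta/h$ by at most
\[
\frac2h\int_{h-1}^\infty e^{-v^2/2}\,dv\le\frac{\sqrt{2\pi}}h\,T^{-2}\le T^{-2}.
\]
The law of a sign is determined by its mean. So the run can be coupled, except with probability $1/(2T)$, with a run in which the rewards are signs of mean exactly $x_t\T\theta/h$. That model satisfies Assumption \ref{a:noise}, by Hoeffding's lemma, and Assumption \ref{a:norm}. Its gaps are ours divided by $h$. Theorem \ref{t:main} gives $R_T\le h\Lambda\sqrt{pLT}+1$. If $|y_t|\le1$, take $h=1$ instead, and the coupling is exact.
\end{proof}

\subsection{The lower bound and the trade-off}

\begin{proof}[Proof of Theorem \ref{t:lower}]
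Let $u=128\Gamma$ and $q=\lfloor\log_2(\log T/(4\log u))\rfloor$. We may assume $q\ge1$. Define
\[
t_j=Tu^{2-2^{q-j+1}}\quad(0\le j\le q),\qquad
\Delta_j=\tfrac14\sqrt{kd/t_{j-1}}\quad(1\le j\le q).
\]
Then $t_q=T$, $t_0\ge\sqrt T$ and $t_j=u\sqrt{Tt_{j-1}}\ge ut_{j-1}$. Hence the window $(t_{j-1},t_j]$ contains at least $t_j/2$ rounds, and $\Delta_jt_j=\frac u4\sqrt{kdT}$.

Let the context be uniform on the standard basis of $\R^d$, and let the noise be standard normal. Draw the $k$ means at each context independently across contexts, as follows. With probability $1/2$ they are all zero. Otherwise draw $(j,a)$ uniformly from $[q]\times[k]$, give arm $a$ mean $\Delta_j$, and give the other arms mean zero. Every such instance has $\|\theta\|^2\le d\Delta_1^2\le kd^2/\sqrt T\le1$.

The regret averaged over this prior is at most $\Gamma\sqrt{kdT}$. So some context $s$ contributes at most $\Gamma\sqrt{kdT}/d$ to it. Let $\PP_0$ and $\PP_{j,a}$ be the laws of the whole experiment, conditioned on the corresponding means at $s$. Let $E_{j,a}$ be the event that no policy in force during window $j$ maps $s$ to $a$.

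Each policy is fixed before its context is drawn. Under $\PP_{j,a}$, the expected regret at $s$ is therefore at least $\Delta_jt_j\PP_{j,a}(E_{j,a})/(2d)$. Each pair $(j,a)$ has prior probability $1/(2qk)$, so
\begin{equation}\label{e:alt}
\frac1{qk}\sum_{j,a}\PP_{j,a}(E_{j,a})\le\frac{16\Gamma}u=\frac18.
\end{equation}

Fix $(j,a)$. Let $D_t$ be the likelihood ratio of $\PP_{j,a}$ to $\PP_0$ for the history up to time $t$, together with the algorithm's seed and the means at the other contexts. It changes only when arm $a$ is played at $s$. So $D_{t_j}=D_{t_{j-1}}$ on $E_{j,a}$. Let $N_{j,a}$ count the plays of $a$ at $s$ up to time $t_{j-1}$. By Pinsker's inequality,
\[
\PP_0(E_{j,a})-\PP_{j,a}(E_{j,a})\le\E_0(1-D_{t_{j-1}})_+\le\tfrac12\Delta_j\sqrt{\E_0N_{j,a}}.
\]
Since $\sum_a\E_0N_{j,a}\le t_{j-1}/d$, the right side averages over $a$ to at most $1/8$. With \eqref{e:alt}, we get $\sum_{j,a}\PP_0(E_{j,a})\le qk/4$.

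A window in which $s$ is mapped to $b$ different arms contains at least $b-1$ changes. So under $\PP_0$ the expected number of changes is at least $3qk/4-q\ge qk/4$. Since $\PP_0$ is a mixture of instances, one of them has at least this many.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:front}]
Put $y=\log T/\log\Gamma\ge32$. Since $128\Gamma\le\Gamma^2$, Theorem \ref{t:lower} gives at least $\frac k4\lfloor\log_2(y/8)\rfloor\ge\frac k{20}\log_2y$ changes.

For the upper bound, apply Theorem \ref{t:main} with $r=k$, $L=\log(2k)\le\log T$ and $\Lambda=\Gamma/\sqrt L$. If $\Gamma\ge L$, then $\Lambda\ge\sqrt\Gamma\ge\sqrt L$, and so $S_T=O(k\log y)$. If $\Gamma<L$, then $y\ge\log T/\log\log T$, and $S_T=O(k\log\log T)=O(k\log y)$.
\end{proof}

\end{document}
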